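# Self-Excitation: Subpolynomial Regret for Nonepisodic RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what exploration costs a reinforcement learning (RL) agent that controls an unknown nonlinear system along one trajectory, without resets. Existing guarantees for Gaussian process (GP) dynamics, including that of NeoRL, grow at least as $\sqrt T$, and for the linear quadratic regulator this rate is optimal. We show that typical nonlinear systems are far easier. We consider control-affine dynamics on a bounded domain, drawn from a squared exponential GP, with a quadratic input cost. For almost every single-input system, in any state dimension, NeoRL has regret $T^{O(1/\log\log T)}$, while every algorithm has regret $T^{\Omega(1/\log\log T)}$. The same holds with several inputs, no more than the state dimension, if the $Q$-function has no spurious stationary points near one state. The reason is that the optimal policy identifies the whole system by itself. It is one branch of a multivalued analytic function, and its other branches act as experiments that never have to be run.

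## 1 Introduction

An agent that learns during operation has no resets and no separate training phase, so it pays for every experiment it makes. Sukhija et al. (2024) bounded this price for nonlinear dynamics in a reproducing kernel Hilbert space (RKHS). Their optimistic algorithm, NeoRL, has regret $O(\Gamma_T\sqrt T)$, where $\Gamma_T$ is the maximum information gain. They left lower bounds open.

There is good reason to expect $\sqrt T$ to be the answer. Data collected under a policy $\pi$ lie on the graph $\{u=\pi(x)\}$, while improving $\pi$ requires knowing the dynamics off this graph. In the linear quadratic regulator (LQR), the optimal policy is linear, so some model errors vanish on its graph (Polderman, 1986). The agent must keep probing, and pays $\sqrt T$ near every nondegenerate instance (Simchowitz & Foster, 2020). A GP model has infinitely many directions in which to hide such errors, so one would expect it to be harder still.

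We show that this expectation is wrong for almost every control-affine GP system in the setting below, and we determine the true rate.

**Contributions**

1. We prove that NeoRL has regret $T^{O(1/\log\log T)}$ for almost every system under the prior. This is smaller than every power of $T$, although the inputs are continuous and the model is nonparametric. We assume neither persistence of excitation nor a margin condition.
2. We prove an almost sure lower bound $T^{\Omega(1/\log\log T)}$ for every algorithm. NeoRL is therefore optimal up to the constant in the exponent.
3. We identify the mechanism: model errors cannot hide on the graph of the optimal policy. As a consequence, optimism can be switched off permanently after finitely many steps.

## 2 Problem Setting

The state lies in $\mathcal X=[0,1]^d$ and the input in $\mathcal U=\{u\in\mathbb R^m:|u|\le u_{\max}\}$. The system is

$$y_t=f^*(x_t,u_t)+w_t,\qquad x_{t+1}=\mathsf P(y_t),\qquad f^*(x,u)=F(x)+G(x)u. \tag{1}$$

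Here $\mathsf P(y)_i=\operatorname{dist}(y_i,2\mathbb Z)$ reflects at the walls of $\mathcal X$. The agent observes $y_t$, and both $F$ and $G$ are unknown. With $y_{t-1}$ as the state, this is the additive-noise model of Sukhija et al. (2024), with dynamics that depend on the state through $\mathsf P$. We write $z_t=(x_t,u_t)$ and $\mathcal Z=\mathcal X\times\mathcal U$.

**Task** Let $A(\pi,f)$ be the long-run average of a known cost $c$ under a measurable stationary policy $\pi$ and dynamics $f$. Let $A^*(f)=\inf_\pi A(\pi,f)$. The system is never reset. The regret on the system $f^*$ is

$$R_T=\mathbb E\Big[\sum_{t=0}^{T-1}\big(c(z_t)-A^*(f^*)\big)\,\Big|\,f^*\Big].$$

### 2.1 Assumptions

**Assumption 2.1 (Noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, independent of $f^*$.

The density $p(\cdot\,|\,y)$ of $\mathsf P(y+w_t)$ is smooth, positive and $2\mathbb Z^d$-periodic in $y$. Hence $\alpha\le p\le\bar p$ for constants $\alpha\in(0,1)$ and $\bar p<\infty$. We write $\operatorname{osc}=\sup-\inf$.

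**Assumption 2.2 (Cost).** The cost is $c(x,u)=q(x)+\frac r2|u|^2$, where $r>0$ and $q$ is continuous and nonconstant. With $H=\operatorname{osc}(q)/\alpha$, we have $u_{\max}>\sqrt{2H/r}$.

The last condition makes the input constraint inactive, as in LQR. Our fast rates therefore do not come from saturation.

**Assumption 2.3 (GP dynamics).** The coordinates of $f^*(x,u)-F_0x-G_0u$ are independent centred GPs with kernel

$$k\big((x,u),(x',u')\big)=\rho^2\,(1+u^\top u')\,e^{-|x-x'|^2/2\ell^2}.$$

The matrices $F_0,G_0$ and the numbers $\rho,\ell>0$ are known and arbitrary.

Throughout, "almost every $f^*$" refers to this prior.

**Lemma 2.4 (Average cost solution).** *Let Assumptions 2.1 and 2.2 hold. For every continuous control-affine $f$, there is a continuous bias $h$, unique up to a constant, with $\operatorname{osc}(h)\le H$ and*

$$A^*(f)+h(x)=\min_{u\in\mathcal U}Q(x,u),\qquad Q=c+W\circ f,\qquad W(y)=\mathbb E\,h(\mathsf P(y+w_0)). \tag{2}$$

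*Every measurable minimizer $\pi^*$ is an optimal policy.*

We define the gap $\Delta(x,u)=Q(x,u)-Q(x,\pi^*(x))$ and the pathwise regret $\bar R_T=\sum_{t<T}\Delta(z_t)$. Unless a subscript indicates another model, these objects refer to $f^*$. Telescoping (2) gives

$$\big|R_T-\mathbb E[\bar R_T\mid f^*]\big|\le H. \tag{3}$$

Our last assumption is void for a single input.

**Assumption 2.5 (Several inputs).** If $m\ge2$, then $m\le d$, and $Q(x,\cdot)$ has exactly one stationary point in $\mathbb R^m$ for all $x$ in some set of positive measure.

Since $\|\nabla^2W\|\le H/\sigma^2$, the condition on $Q$ holds as soon as $\|G(x)\|^2<r\sigma^2/H$ at one state. Its prior probability is thus always positive, and tends to one as $r\to\infty$. At all other states, $Q$ may be nonconvex and $\pi^*$ may jump.

## 3 NeoRL with a GP Prior

Let $\mu_t$ and $\sigma_t$ be the posterior mean and the coordinatewise posterior standard deviation after $t$ transitions. Let $\beta_t$ be nondecreasing, at most polylogarithmic in $t$, and at least $\beta_\star\sqrt{\log(t+2)}$. The constant $\beta_\star$ depends only on known quantities (Lemma A.2). We write the optimistic problem with the hallucinated inputs of Curi et al. (2020).

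> **Algorithm 1: NeoRL (Sukhija et al., 2024).** When an artificial episode starts at time $s$:
>
> 1. Solve (2) with the dynamics $f_\eta=\mu_s+\beta_s\sigma_s\eta$, minimizing over $u\in\mathcal U$ and $\eta\in[-1,1]^d$.
> 2. Apply the resulting policy, without a reset, up to and including the first $t$ with $\sum_{j=s}^{t}d\log\big(1+\sigma^{-2}\sigma_s^2(z_j)\big)>\log2$.
> 3. Update the posterior and start the next episode at time $t+1$.

The original algorithm also imposes a minimal episode length and intersects its confidence set with the initial one. Both devices ensure stability, which is automatic in (1), so we omit them.

### 3.1 Theoretical Results

**Theorem 3.1 (Subpolynomial regret).** *Let Assumptions 2.1–2.3 hold. For almost every $f^*$ satisfying Assumption 2.5, there is $C_1(f^*)<\infty$ such that NeoRL satisfies*

$$R_T\le T^{\,C_1(f^*)/\log\log T}\qquad\text{for all large }T.$$

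**Theorem 3.2 (Lower bound).** *Let Assumptions 2.1–2.3 hold. There is a function $C_2(f^*)>0$ such that every algorithm, possibly randomized and aware of the prior, almost surely satisfies*

$$\min\{R_T,\bar R_T\}\ge T^{\,C_2(f^*)/\log\log T}\qquad\text{for all large }T.$$

The optimal regret thus obeys $\log R_T\asymp\log T/\log\log T$. It is smaller than every power of $T$ and larger than every power of $\log T$.

Theorem 3.1 rests on a property of optimal policies that involves no learning. Let $\mathcal P_n$ be the space of functions $g(x,u)=a(x)+b(x)^\top u$, where $a,b_1,\dots,b_m$ are real polynomials of degree at most $n$.

**Theorem 3.3 (Self-excitation).** *Let Assumptions 2.1–2.3 hold. For almost every $f^*$ satisfying Assumption 2.5, there are a ball $D\subset\mathcal X$ and $K<\infty$ such that, for all $n\ge1$ and $g\in\mathcal P_n$,*

$$\sup_{\mathcal Z}|g|\le K^n\|g\|_D,\qquad\text{where }\ \|g\|_D^2=\int_Dg(x,\pi^*(x))^2\,dx.$$

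Exceptional systems exist. If $\pi^*$ is polynomial, as happens when $f^*$ does not depend on $x$, then $g=u_1-\pi_1^*(x)$ violates the inequality. This is the obstruction in LQR.

**Proof sketch** Gaussian smoothing makes $W$ an entire function, even when $h$ is not differentiable. The optimality condition $\nabla_uQ=0$ therefore defines a complex analytic set. A model error that is small on the graph of $\pi^*$ is also small along the irreducible component containing that graph. We show that this component has $m+1$ affinely independent sheets over some point, and the values on these sheets determine a control-affine function.

The difficulty is that $W$ depends on $f^*$ through the Bellman equation. We avoid it with a property of GP samples that works for all $W$ at once: somewhere far outside $\mathcal X$, the sample resembles a system whose sheets we can write down. A parity argument shows that the component reaches that place. This proves Theorem 3.3.

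Polynomials of degree $n\asymp\log t/\log\log t$ approximate the RKHS ball to accuracy $1/t$. Near-optimal play therefore reduces the posterior uncertainty to $O(K^nt^{-1/2})$ at every input. A semiconcavity argument shows that regret is almost surely quadratic in this uncertainty, which gives Theorem 3.1. Conversely, degree-$n$ polynomials approximate $\pi^*$ locally to accuracy $e^{-\Omega(n)}$. This leaves a poorly observed direction and gives Theorem 3.2. Full proofs are in Appendix B.

### 3.2 Switching Optimism Off

Sukhija et al. (2024) observe that planning with the posterior mean can fail when used from the start. After a finite optimistic phase, it attains the optimal rate.

**Corollary 3.4 (Finite exploration).** *Let Assumptions 2.1–2.3 hold, with $m\le d$. Modify Algorithm 1 so that episodes starting after time $\tau$ plan with $f_\eta=\mu_s$. There is $C(f^*)<\infty$ such that, conditionally on Assumption 2.5,*

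$$\lim_{\tau\to\infty}\mathbb P\big(\bar R_T\le T^{\,C(f^*)/\log\log T}\text{ for all large }T\big)=1 .$$

The switching time does not depend on $T$, and no probing signal is used after it.

## 4 Related Work

**RL with kernel and GP dynamics** Kakade et al. (2020) and Curi et al. (2020) analyze episodic optimism. Sukhija et al. (2024, 2025) treat the nonepisodic problem, following Jaksch et al. (2010). Flynn et al. (2026) bound the Bayesian regret of episodic posterior sampling, and Hu & Simchi-Levi (2026) study minimax regret for Sobolev kernels. All these bounds are at least of order $\sqrt T$. They concern the worst case or the prior average, whereas we determine the rate at almost every instance. A GP prior alone does not explain our rate: in one-dimensional GP optimization, the Bayesian regret is $\Omega(\sqrt T)$ (Scarlett, 2018).

**Fast rates in control** The closest result is that of Wang et al. (2025). They obtain polylogarithmic regret for episodic, finitely parametrized nonlinear systems, *assuming* that the optimal policy is persistently exciting and depends smoothly on the model. The principle that an exciting optimal policy permits fast learning is used there. We prove the required excitation and sensitivity properties, in infinite dimension and without resets. Muehlebach et al. (2025) obtain logarithmic nonepisodic regret for finitely many separated models. For linear systems, Liu (2026) characterizes logarithmic regret under structural knowledge, and Vignola et al. (2026) obtain polylogarithmic regret with singular input penalties.

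**Identification without probing** It is classical that nonlinear feedback can restore closed-loop identifiability (Gustavsson et al., 1977). Musavi et al. (2024) use analyticity to identify systems under random inputs. In linear contextual bandits, diverse contexts can make greedy play sufficient (Kannan et al., 2018; Bastani et al., 2021). In our problem, the feedback is dictated by optimality and the model class can approximate it arbitrarily well.

**Analytic tools** That multivaluedness obstructs fast rational approximation is due to Gonchar (1972), and the last step in the proof of Theorem 3.3 adapts this idea. Lemma B.2 is a probabilistic form of the universality of Birkhoff (1929). The ruled-surface argument in Lemma B.4 is in the spirit of Hartman & Nirenberg (1959).

## 5 Conclusion

For almost every control-affine GP system in our setting, the optimal nonepisodic regret is $T^{\Theta(1/\log\log T)}$, and NeoRL attains it. The lasting conflict between control and identification known from LQR is absent.

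The results are asymptotic and assume exact planning. Their constants are not explicit and may be very large. They hold for almost every GP sample, and make no claim about every element of an RKHS ball. We have not removed Assumption 2.5 for $2\le m\le d$. Unbounded state spaces and dynamics that are not affine in the input also remain open.

## References

- Adler, R. and Taylor, J. *Random Fields and Geometry*. Springer, 2007.
- Bastani, H., Bayati, M., and Khosravi, K. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- Birkhoff, G. D. Démonstration d'un théorème élémentaire sur les fonctions entières. *C. R. Acad. Sci. Paris*, 1929.
- Bogachev, V. *Gaussian Measures*. AMS, 1998.
- Chirka, E. *Complex Analytic Sets*. Kluwer, 1989.
- Curi, S., Berkenkamp, F., and Krause, A. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.
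- Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control. arXiv:2603.08287, 2026.
- Gonchar, A. A local condition of single-valuedness of analytic functions. *Mat. Sbornik*, 1972.
- Gustavsson, I., Ljung, L., and Söderström, T. Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica*, 1977.
- Hartman, P. and Nirenberg, L. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 1959.
- Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
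- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- Krause, A. and Ong, C. S. Contextual Gaussian process bandit optimization. *NeurIPS*, 2011.
- Liu, Z. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
- Muehlebach, M., He, Z., and Jordan, M. I. The sample complexity of online reinforcement learning: a multi-model perspective. arXiv:2501.15910, 2025.
- Musavi, N., Guo, Z., Dullerud, G., and Li, Y. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. *NeurIPS*, 2024.
- Polderman, J. W. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 1986.
- Scarlett, J. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
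- Simchowitz, M. and Foster, D. Naive exploration is optimal for online LQR. *ICML*, 2020.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
- Steinwart, I., Hush, D., and Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.
- Sukhija, B., Treven, L., Dörfler, F., Coros, S., and Krause, A. NeoRL: efficient exploration for nonepisodic RL. *NeurIPS*, 2024.
- Sukhija, B., Treven, L., Sferrazza, C., Dörfler, F., Abbeel, P., and Krause, A. SOMBRL: scalable and optimistic model-based RL. *NeurIPS*, 2025.
- Vignola, L., Zeilinger, M., and Lee, B. D. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
- Wang, J., Lee, B. D., Ziemann, I., and Matni, N. Logarithmic regret for nonlinear control. arXiv:2501.10261, 2025.

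# Appendices

We rescale the cost so that $r=1$. Constants $C$ may change from line to line. They may depend on the problem data and, unless stated otherwise, on $f^*$. They never depend on time or on the degree $n$. The norm $\|\cdot\|_1$ is that of $L^1(\mathcal X)$.

## A Bounding the posterior

For every centre $x_\circ\in\mathbb R^d$, the functions

$$e^{-|x-x_\circ|^2/2\ell^2}\,\frac{(x-x_\circ)^\nu}{\ell^{|\nu|}\sqrt{\nu!}},\qquad\nu\in\mathbb N^d, \tag{4}$$

form an orthonormal basis of the squared exponential RKHS $\mathcal H$ (Steinwart et al., 2006). The RKHS of $k$ consists of the functions $g=a+b^\top u$, with $\rho^2\|g\|_k^2=\|a\|_{\mathcal H}^2+\sum_j\|b_j\|_{\mathcal H}^2$. Expanding the prior in (4) shows that $F$ and $G$ almost surely extend to entire functions on $\mathbb C^d$.

Given $t$ transitions of any algorithm, the coordinates of $f^*$ are independent GPs with Cameron–Martin norm $\|\cdot\|_{(t)}$, where

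$$\|g\|_{(t)}^2=\|g\|_k^2+\sigma^{-2}\sum_{s<t}g(z_s)^2,\qquad\sigma_t(z)=\sup\{g(z):\|g\|_{(t)}\le1\}. \tag{5}$$

For $g\neq0$ in the RKHS and a coordinate vector $e_i$, the posterior decomposes as (Bogachev, 1998)

$$f^*=f^\perp+\zeta\,g\,e_i,\qquad\zeta\sim\mathcal N(0,\|g\|_{(t)}^{-2})\ \text{ independent of }f^\perp. \tag{6}$$

The case $t=0$ gives the **line principle**: a Borel set of models that meets every line $f+\mathbb R\,ge_i$ in a Lebesgue null set has prior probability zero.

**Lemma A.1 (Polynomial approximation).** *Let $n_t=\lceil3\log t/\log\log t\rceil$. For large $t$, every $g$ with $\|g\|_k\le1$ is within $1/t$ of $\mathcal P_{n_t}$, uniformly on $\mathcal Z$.*

*Proof.* By (4) and Cauchy–Schwarz, $|a(x)|\le\|a\|_{\mathcal H}\,e^{|\operatorname{Im}x|^2/\ell^2}$ on $\mathbb C^d$. For $x\in\mathcal X$, apply Cauchy's estimate to $\lambda\mapsto a(\lambda x)$ on $|\lambda|=\sqrt n$. For $n\ge4$, the degree-$n$ Taylor polynomial has error at most $2\|a\|_{\mathcal H}\,e^{dn/\ell^2}n^{-n/2}$. For $n=n_t$ this is $t^{-3/2+o(1)}$. ∎

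Let $\underline t$ be the start of the episode containing $t$. Let $\mathcal C_t$ be the event that $|f_i^*-\mu_{t,i}|\le\beta_t\sigma_t$ on $\mathcal Z$ for all $i$.

**Lemma A.2 (Calibration and episodes).**

1. *If $\beta_\star$ is large enough, then $\mathbb P(\mathcal C_t^c)\le(t+2)^{-10}$ for every algorithm. Consequently, $\mathbb P(\mathcal C_t^c\mid f^*)=O(t^{-8})$ for almost every $f^*$.*
2. *Under the episode rule of Algorithm 1, $\underline t\ge c_0t$ for large $t$, where $c_0>0$ is deterministic. The number of episodes before $t$ and the sum $\sum_{s<t}\sigma_{\underline s}^2(z_s)$ are at most polylogarithmic in $t$.*

*Proof.* Taking $g$ proportional to $k(z,\cdot)$ in (5) gives $\sigma_t^2(z)\ge1/(C(t+1))$.

(1) Given the data, $(f_i^*-\mu_{t,i})/\sigma_t$ is a centred GP with unit variance. Conditioning reduces the variance of increments, so its canonical metric is at most $C\sqrt{t+1}\,|z-z'|$. By Dudley's bound, its expected supremum is at most $C\sqrt{\log(t+2)}$. The Borell–TIS inequality gives the first claim (for both, see Adler & Taylor, 2007). The second holds because $\sum_tt^8\,\mathbb P(\mathcal C_t^c\mid f^*)$ has finite expectation.

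(2) By the lower bound on $\sigma_s$, an episode starting at $s$ lasts at most $C(s+1)$ steps. The rest follows Sukhija et al. (2024). The episode rule and (5) give

$$\|g\|_{(t)}^2\le\Big(1+\sigma^{-2}\sum_{\underline t\le s<t}\sigma_{\underline t}^2(z_s)\Big)\|g\|_{(\underline t)}^2\le2\|g\|_{(\underline t)}^2 .$$

Thus $\sum_{s<t}\sigma^2_{\underline s}(z_s)\le2\sum_{s<t}\sigma_s^2(z_s)\le C\Gamma_t$. Here $\Gamma_t$ is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of $t$ points in $\mathcal Z$.

Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, each completed episode multiplies this determinant by at least $1+(\log2)/d$. So there are $O(\Gamma_t)$ episodes. Finally, $\Gamma_t$ is polylogarithmic for the product of a squared exponential and a finite-rank kernel on a compact set (Srinivas et al., 2012; Krause & Ong, 2011). ∎

## B Proofs

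### B.1 Proof of Lemma 2.4 and a perturbation bound

Let $\mathcal S\psi(y)=\int_{\mathcal X}\psi(x)\,p(x|y)\,dx$, so that $W=\mathcal Sh$. Since $p\ge\alpha$ and $p$ has bounded derivatives in $y$,

$$\operatorname{osc}(\mathcal S\psi)\le(1-\alpha)\operatorname{osc}(\psi),\qquad\|\nabla^j\mathcal S\psi\|_\infty\le C\min\{\|\psi\|_1,\operatorname{osc}(\psi)\}\quad(j=1,2,3). \tag{7}$$

The function $\mathcal S\psi$ is the Gaussian convolution of the periodic function $\psi\circ\mathsf P$, so it is periodic and entire. This convolution multiplies Fourier coefficients by nonzero numbers, so it is injective on continuous periodic functions.

We prove Lemma 2.4 for any jointly continuous family $f_\eta$, $\eta\in[-1,1]^d$. This also covers step 1 of Algorithm 1.

*Proof of Lemma 2.4.* By (7), the map $\psi\mapsto\min_{u,\eta}[c+\mathcal S\psi\circ f_\eta]$ is a contraction of $C(\mathcal X)$ modulo constants, in the norm $\operatorname{osc}$. Let $h$ be its fixed point. Telescoping identifies the additive constant with the optimal average cost and shows that minimizers are optimal.

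Since $u=0$ is allowed, $\min_{u,\eta}[\frac12|u|^2+W(f_\eta)]$ lies between $\min W$ and $\max W$. Hence $\operatorname{osc}(h)\le\operatorname{osc}(q)+(1-\alpha)\operatorname{osc}(h)$, which gives $\operatorname{osc}(h)\le H$. ∎

Comparing with $u=0$ shows that $\Delta(x,u)\ge\frac12|u|^2-H$. So $\Delta\ge0$ for all $u\in\mathbb R^m$, and $\Delta$ is bounded away from zero on $\partial\mathcal U$. In particular, the function

$$\Phi(x,u):=\nabla_u\Delta(x,u)=u+G(x)^\top\nabla W\big(F(x)+G(x)u\big) \tag{8}$$

vanishes at $u=\pi^*(x)$.

**Lemma B.1 (Perturbation).** *The following hold with $C$ independent of the models.*

1. *If $\psi=\varphi_1+\varphi_2$ with bounded $\varphi_1,\varphi_2$ and $\operatorname{osc}(\varphi_2)\le\operatorname{osc}(\mathcal S\psi)$, then $\operatorname{osc}(\mathcal S\psi)+\|\nabla\mathcal S\psi\|_\infty\le C\|\varphi_1\|_1$.*
2. *If $W$ belongs to a model $f$ and $W'$ to a family $f_\eta$, then*

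$$\operatorname{osc}(W'-W)+\|\nabla W'-\nabla W\|_\infty\le C\int_{\mathcal X}\sup_{u,\eta}|f_\eta(x,u)-f(x,u)|\,dx .$$

*Proof.* (1) We have $\operatorname{osc}(\mathcal S\psi)\le2\bar p\|\varphi_1\|_1+(1-\alpha)\operatorname{osc}(\mathcal S\psi)$. The gradient bound then follows from (7).

(2) Apply (1) to $\psi=h'-h$ with $\varphi_1=\min_{u,\eta}[c+W\circ f_\eta]-\min_u[c+W\circ f]$, using that $W$ is Lipschitz. Up to a constant, $\varphi_2$ equals $\min_{u,\eta}[c+W'\circ f_\eta]-\min_{u,\eta}[c+W\circ f_\eta]$. This lies between the extremes of $W'-W$. ∎

### B.2 Properties of almost every system

**Lemma B.2 (Universality).** *Almost surely, for every $\bar G\in\mathbb R^{d\times m}$ there are $o_j\in\mathbb R^d$ and $l_j\in2\mathbb Z^d$ such that*

$$F(o_j+x)-l_j\to x,\qquad G(o_j+x)\to\bar G\qquad\text{in }C^1_{\rm loc}(\mathbb R^d).$$

*Proof.* Let $\Xi(x)=(F(x)-F_0x,\ G(x)-G_0)$. Choose a deterministic subsequence $(o_j)$ of $e_1,2e_1,\dots$ along which $F_0o_j$ converges modulo $2\mathbb Z^d$. It suffices to show that the translates $\Xi(o_j+\cdot)$ almost surely visit each member $O$ of a countable base of $C^1_{\rm loc}$ infinitely often.

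The span of (4) is dense in $C^1_{\rm loc}$, so $\Xi$ has full support. By stationarity, the events $E_j=\{\Xi(o_j+\cdot)\in O\}$ have a common probability $p_O>0$. A stationary Gaussian field whose covariance vanishes at infinity is mixing, so $\operatorname{Cov}(1_{E_j},1_{E_{j'}})\to0$ as $|j-j'|\to\infty$. The averages of the $1_{E_j}$ therefore converge to $p_O$ in $L^2$. Hence infinitely many $E_j$ occur almost surely. ∎

Let $\mathcal B\subset\mathcal H$ be the countable set of functions $e^{-|x|^2/2\ell^2}a(x)$, where $a$ is a nonzero polynomial with rational coefficients. It is dense in $C(\mathcal X)$. The loss caused by an error $\epsilon$ in the slope of $Q(x,\cdot)$ is measured by

$$\Psi(x,\epsilon)=\max_{u\in\mathcal U}\big[\epsilon|u-\pi^*(x)|-\Delta(x,u)\big].$$

**Lemma B.3 (Quadratic sensitivity).** *Almost surely, $\int_{\mathcal X}\Psi(x,\epsilon)\,dx\le C\epsilon^2$ for all small $\epsilon>0$.*

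*Proof.* **Step 1: semiconcavity.** Fix $\chi\in\mathcal B$ and $i\le d$. For any model $f$, put $f_s=f+s\chi e_i$.

For a policy $\pi$, let $P_s\psi(x)=\mathcal S\psi(f_s(x,\pi(x)))$ act on bounded functions modulo constants. By (7), $\|P_s\|\le1-\alpha$, and the first two derivatives of $P_s$ in $s$ are bounded uniformly in $\pi$ and $s$. The same then holds for the derivatives of the bias $(I-P_s)^{-1}c(\cdot,\pi(\cdot))$ and of $A(\pi,f_s)$.

Hence $A^*(f_s)-Cs^2$ is concave, so it is twice differentiable at almost every $s$. By the line principle, the following holds almost surely for $f=f^*$, simultaneously for all $\chi$ and $i$:

$$2A^*(f)-A^*(f_s)-A^*(f_{-s})\le C_\chi s^2\qquad\text{for small }s.$$

Also $A(\pi^*,f_s)+A(\pi^*,f_{-s})\le2A^*(f)+C_\chi s^2$. Adding the two inequalities gives

$$0\le A(\pi^*,f_s)-A^*(f_s)=O(s^2). \tag{9}$$

**Step 2: policy improvement.** Let $h_s$ be the bias of the fixed policy $\pi^*$ under $f_s$, normalized to vanish at the origin. Let $Q_s=c+\mathcal Sh_s\circ f_s$. Uniformly on $\mathcal Z$,

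$$Q_s=Q+s\dot Q+O(s^2),\qquad\dot Q(x,u)=\chi(x)\,\partial_iW(f^*(x,u))+\mathcal S\dot h(f^*(x,u)).$$

Modulo constants, $\dot h=\chi\cdot\partial_iW(f^*(\cdot,\pi^*))+P_0\dot h$. Lemma B.1(1) gives $\|\nabla\mathcal S\dot h\|_\infty\le C_0\|\chi\|_1$, where $C_0$ does not depend on $\chi$.

Let $\pi'$ be greedy for $Q_s$. Its invariant law $\bar P$ under $f_s$ has density at least $\alpha$, and

$$A(\pi^*,f_s)-A(\pi',f_s)=\int\big[Q_s(x,\pi^*(x))-\min_uQ_s(x,u)\big]\,\bar P(dx).$$

Using (9) with both signs of $s$, we obtain

$$\int_{\mathcal X}\max_u\Big[|s|\,\big|\dot Q(x,u)-\dot Q(x,\pi^*(x))\big|-\Delta(x,u)\Big]dx=O(s^2). \tag{10}$$

**Step 3: localization.** Let $G_{\max}=\max_{\mathcal X}\|G\|$, and choose $\vartheta>0$ with $dC_0G_{\max}^2\vartheta\le\frac12$. By density, there are $\chi_1,\dots,\chi_J\in\mathcal B$ with $\|\chi_j\|_1\le\vartheta$ and $\max_j\chi_j\ge1$ on $\mathcal X$. Let $\dot Q_{ij}$ correspond to $(\chi_j,e_i)$.

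Fix $x$, and choose $j$ with $\chi_j(x)\ge1$. Write $u^*=\pi^*(x)$, and let $v$ attain $\Psi(x,\epsilon)$. For small $\epsilon$, uniformly in $x$, the point $v$ is interior to $\mathcal U$, so $|\Phi(x,v)|\le\epsilon$. By (8),

$$\begin{aligned}|v-u^*|&\le\epsilon+G_{\max}\sum_i\big|\partial_iW(f^*(x,v))-\partial_iW(f^*(x,u^*))\big|\\&\le\epsilon+dG_{\max}\max_i\big|\dot Q_{ij}(x,v)-\dot Q_{ij}(x,u^*)\big|+\tfrac12|v-u^*|.\end{aligned}$$

Thus $\Psi(x,\epsilon)$ is at most $2\epsilon^2$ plus the sum over $(i,j)$ of the nonnegative integrands in (10), with $s=2dG_{\max}\epsilon$. Integrating over $x$ finishes the proof. ∎

Call an interior state *regular* if $Q(x,\cdot)$ has a unique minimizer and a positive definite Hessian there. By the implicit function theorem and compactness, every regular state is the centre of a *regular ball* $D\subset\mathcal X$. By this we mean a ball of regular states on which $\pi^*$ is real analytic and

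$$\Delta(x,u)\ge|u-\pi^*(x)|^2/C\qquad(x\in D,\ u\in\mathcal U). \tag{11}$$

**Lemma B.4 (Nondegeneracy).** *Almost surely, the following hold.*

1. *Almost every state is regular, and $\pi^*\ne0$ at some regular state.*
2. *$\nabla^2W$ is invertible at some point of $\mathbb R^d$.*

*Proof.* (1) By Lemma B.3 and Fatou's lemma, $\liminf_{\epsilon\to0}\Psi(x,\epsilon)/\epsilon^2<\infty$ for almost every $x$. Two minimizers would give $\Psi\ge\epsilon/C$, and a singular Hessian would give $\Psi\ge\epsilon^{3/2}/C$. So almost every state is regular.

Suppose $\pi^*=0$ almost everywhere. By (8), $G(x)^\top\nabla W(F(x))=0$ on $\mathcal X$, and by analyticity on $\mathbb R^d$. Lemma B.2 and periodicity give $\bar G^\top\nabla W\equiv0$ for every $\bar G$. Thus $W$ is constant, and so is $h$. By (2), $q$ is constant, a contradiction.

(2) Suppose $\nabla^2W$ is singular everywhere. We first find a direction along which $h$ is constant.

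Near a point where $\nabla^2W$ has maximal rank, $\nabla W$ maps onto a manifold $M$. The fibre through $y$ has tangent space

$$L(y)=\ker\nabla^2W(y)=\big(T_{\nabla W(y)}M\big)^\perp\neq\{0\}.$$

This space is constant along the fibre, so the fibre is open in $y+L(y)$. By analyticity and periodicity, $\nabla W$ is constant on the closure of $y+L(y)+2\mathbb Z^d$. This closure contains $y+L'$ for a rational subspace $L'\supset L(y)$. Then $L'\subset\ker\nabla^2W(y)$, so $L(y)=L'$ is rational.

Being continuous and countably valued, $L$ is locally constant. Hence $\partial_\xi\nabla W=0$ for some rational $\xi\ne0$, first locally and then everywhere. Since $W$ is bounded, $\partial_\xi W=0$. Therefore $h\circ\mathsf P$ is invariant along $\xi$. By (1), there are distinct rational states $x',x''$ with $h(x')=h(x'')$ and $\pi^*(x')\ne0$.

It remains to show that this has probability zero for each fixed pair $x',x''$. By (8), $\kappa:=\partial_iW(f^*(x',\pi^*(x')))\ne0$ for some $i$. Choose $\chi\in\mathcal B$ with $\chi(x')\ge1$ and $|\chi(x'')|+\|\chi\|_1\le\vartheta$, and let $f_s=f^*+s\chi e_i$. Lemma B.1(2) gives $\operatorname{osc}(W_{f_s}-W)\le C\vartheta|s|$. Using the input $\pi^*(x')$ in (2) at $x'$, we get

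$$h_{f_s}(x')-h_{f_s}(x'')\le s\kappa\chi(x')+C\vartheta|s|+O(s^2).$$

If $\vartheta$ is small, the right side is negative for all small $s$ with $s\kappa<0$. So $f^*$ is isolated from one side, along the direction $\chi e_i$, in the closed set $\{f:h_f(x')=h_f(x'')\}$. A subset of a line has only countably many such points. The line principle and a union over $(\chi,i)$ finish the proof. ∎

### B.3 Proof of Theorem 3.3

Fix $f^*$ satisfying Assumption 2.5 and the conclusions of Lemmas B.2–B.4. Choose a regular ball $D$ with centre $x_\circ$. If $m\ge2$, choose $x_\circ$ so that $Q(x_\circ,\cdot)$ has exactly one stationary point.

The right side of (8) is entire. Let $Z=\{\Phi=0\}\subset\mathbb C^{d+m}$, and let $\operatorname{pr}(x,u)=x$. Real points of $Z$ satisfy

$$|u|\le\|G(x)\|\,\|\nabla W\|_\infty . \tag{12}$$

We use three standard facts about complex analytic sets (Chirka, 1989).

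- **(a)** The irreducible components of an analytic set are the closures of the connected components of its smooth part. A proper analytic subset of an irreducible set has smaller dimension, and removing it leaves the smooth part connected.
- **(b)** The points of an analytic set that are not isolated in their $\operatorname{pr}$-fibres form an analytic subset. The projection of an analytic set of dimension at most $j$ lies in countably many complex submanifolds of dimension at most $j$. If no point is isolated in its fibre, $j$ can be replaced by $j-1$.
- **(c)** On a set of pure dimension $d$, near a point isolated in its fibre, $\operatorname{pr}$ is a finite branched covering. Its degree is the *multiplicity* of the point. The multiplicities in each nearby fibre of this covering add up to that degree.

A complex submanifold of dimension $j$ is locally a graph over $j$ coordinates. Its real points therefore lie in countably many real submanifolds of dimension $j$.

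Along the graph of $\pi^*$ over $D$, the matrix $\partial_u\Phi$ is invertible. This graph thus lies in a unique irreducible component $X$ of $Z$, of dimension $d$. By uniqueness, $X$ is invariant under complex conjugation. By (a),

$$X^\circ=X\cap\{\det\partial_u\Phi\ne0\}$$

is a connected manifold, and $\operatorname{pr}$ is locally biholomorphic on it.

**Lemma B.5 (Parity).** *If $X$ has only one real point over some $x'\in D$, then $X$ has a real point over every $x\in\mathbb R^d$.*

*Proof.* Let $E\subset X$ be the set of points that are not isolated in their fibres. It misses $X^\circ$, so $\dim E\le d-1$. It contains every positive-dimensional component of every fibre, so no point of $E$ is isolated in its fibre within $E$. By (b), the real points of $\operatorname{pr}(E)$ lie in countably many manifolds of dimension at most $d-2$. For $d=1$, $E$ is empty. Hence, for almost every $x''\in\mathbb R^d$, the segment $(x',x'']$ misses $\operatorname{pr}(E)$.

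For $x\in[x',x'']$, the real points of $X$ over $x$ are isolated in their fibre. By (12), there are finitely many. Let $N(x)$ be the sum of their multiplicities.

Apply (c) in disjoint conjugation-invariant neighbourhoods of these points. By (12) and closedness, these neighbourhoods contain all real points of $X$ over nearby real states. The nonreal points over such a state come in conjugate pairs of equal multiplicity. So $N$ is locally constant modulo 2 along the segment.

Since $N(x')=1$, the number $N(x'')$ is odd. This proves the claim for almost every $x''$. By (12) and closedness, it holds for all. ∎

**Lemma B.6 (A model with many sheets).** *There are $\bar G\in\mathbb R^{d\times m}$ and $\bar x\in\mathbb R^d$ such that, for*

$$\bar\Phi(x,u)=u+\bar G^\top\nabla W(x+\bar Gu),$$

*the map $\bar\Phi(\bar x,\cdot)$ has $m+1$ affinely independent nondegenerate real zeros.*

*Proof.* Choose $\bar y$ with $\nabla^2W(\bar y)$ invertible. Since $m\le d$, the polynomial $V\mapsto\det(V^\top\nabla^2W(\bar y)V)$ on $\mathbb R^{d\times m}$ is nonzero, as one sees by taking eigenvectors as columns. So it is nonzero at some $V$ with entries in $2\mathbb Z$. The function $\omega(v)=W(\bar y+Vv)$ is then $\mathbb Z^m$-periodic, and $\nabla^2\omega(0)$ is invertible.

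Put $\bar G=sV$ and $\bar x=\bar y+s^2V\nabla\omega(0)$. In the variable $v=s^2\nabla\omega(0)+su$, the equation $\bar\Phi(\bar x,u)=0$ reads

$$s^{-2}v+\nabla\omega(v)-\nabla\omega(0)=0 .$$

At $s=\infty$, the points $0,e_1,\dots,e_m$ are nondegenerate solutions. They persist for large $s$ and remain affinely independent. ∎

**Lemma B.7 (Sheets of the optimal policy).** *There are points $(\hat x,u^0),\dots,(\hat x,u^m)\in X^\circ$ with $u^0,\dots,u^m$ affinely independent.*

*Proof.* Suppose first that $X$ has at least two real points over every state in $D$. By the choice of $x_\circ$, this forces $m=1$. By (b), $\operatorname{pr}(X\setminus X^\circ)$ meets $D$ in a null set, and any $\hat x\in D$ outside this set works.

Otherwise Lemma B.5 applies. Take $\bar G,\bar x$ from Lemma B.6 and $o_j$ from Lemma B.2. By periodicity of $W$, we have $\Phi(o_j+x,u)\to\bar\Phi(x,u)$ in $C^1_{\rm loc}(\mathbb R^{d+m})$. In the real coordinates $(y,u)$, with $y=x+\bar Gu$, the equation $\Phi(o_j+x,u)=0$ becomes

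$$u=-\bar G^\top\nabla W(y)+\varepsilon_j(y,u),\qquad\varepsilon_j\to0\ \text{ in }C^1_{\rm loc}. \tag{13}$$

Let $\varrho=(\|\bar G\|+1)\|\nabla W\|_\infty+1$, and fix a large $j$. For $|y-\bar x|\le\|\bar G\|\varrho$, the right side of (13) is a contraction of the ball $|u|\le\varrho$. Its fixed points form a continuous graph over a ball. This graph corresponds to a connected set $\Sigma\subset Z$.

The differential of $\Phi$ has rank $m$ on $\Sigma$, so $\Sigma$ consists of smooth points of $Z$. By (a), it is either contained in $X$ or disjoint from $X$.

Let $\hat x=o_j+\bar x$. By (12), $\Sigma$ contains every real point of $Z$ over $\hat x$. By Lemma B.5, one of these lies in $X$. Hence all of them do. They include small perturbations of the $m+1$ nondegenerate zeros from Lemma B.6, which proves the claim. ∎

*Proof of Theorem 3.3.* We first recall how smallness propagates. For every compact $L\subset X^\circ$, there are a compact $L'\subset X^\circ$ and $\theta\in(0,1)$ such that every entire $g$ satisfies

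$$\sup_L|g|\le C\,\|g\|_D^\theta\,\big(\sup_{L'}|g|\big)^{1-\theta}. \tag{14}$$

To see this, connect $(x_\circ,\pi^*(x_\circ))$ to $L$ by finitely many overlapping coordinate balls that cover $L$. Let $L'$ contain enlargements of these balls, and normalize $\sup_{L'}|g|=1$.

In the first chart, Cauchy's estimate bounds the Lipschitz constant of $g$. Hence $|g|\le C\|g\|_D^{2/(d+2)}$ on a small real cube in $D$. The two-constants theorem for a disc minus a real segment, applied in one coordinate at a time, gives a bound of the same form on a complex polydisc. Hadamard's three-circles theorem carries it along the chain of balls. Each step only reduces the exponent by a fixed factor, which proves (14).

By Lemma B.7, $X^\circ$ contains $m+1$ holomorphic graphs $u^j(x)$ over a small closed complex ball $\hat D$, with affinely independent values. Let $L$ be their union. For $g=a+b^\top u$, solving a linear system gives

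$$\sup_{\hat D}(|a|+|b|)\le C\sup_L|g| .$$

By the Bernstein–Walsh inequality, the supremum of a degree-$n$ polynomial on a fixed bounded subset of $\mathbb C^d$ is at most $C^n$ times its supremum on a fixed real or complex ball. Let $g\in\mathcal P_n$ with $\sup_{\mathcal Z}|g|=1$. Then $\sup_{L'}|g|\le C^n$, and (14) yields

$$1\le C^n\sup_{\hat D}(|a|+|b|)\le C^n\sup_L|g|\le C^n\|g\|_D^\theta .$$

The theorem follows with $K=C^{1/\theta}$. ∎

### B.4 Proofs of Theorem 3.1 and Corollary 3.4

Fix $f^*$ and $D$ as in Appendix B.3, with $f^*$ also satisfying the conclusion of Lemma A.2(1) for NeoRL. Probabilities are conditional on $f^*$ unless stated otherwise.

**Lemma B.8 (Low regret forces identification).** *For every algorithm and all large $t$, there is an event $\mathcal V_t$ of probability at least $1-t^{-3}$ on which*

$$\bar R_t\le t^{0.9}\quad\Longrightarrow\quad\sup_{\mathcal Z}\sigma_t\le t^{-1/2+C/\log\log t}.$$

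*Neither $C$ nor the threshold on $t$ depends on the algorithm.*

*Proof.* Let $n=n_t$. Let $\mathcal V_t$ be the event that all $g\in\mathcal P_n$ with $\sup_{\mathcal Z}|g|=1$ satisfy

$$\sum_{s<t}1_D(x_s)\,g(x_s,\pi^*(x_s))^2\ge\alpha t\|g\|_D^2-t^{2/3}.$$

The summands lie in $[0,1]$ and, for $s\ge1$, have conditional mean at least $\alpha\|g\|_D^2$. The unit sphere of $\mathcal P_n$ has a $1/t$-net of size $(3t)^{\dim\mathcal P_n}$, and $\dim\mathcal P_n$ is polylogarithmic in $t$. Azuma's inequality and a union bound give $\mathbb P(\mathcal V_t^c)\le t^{-3}$.

By (11), $g(x,u)^2\ge\frac12g(x,\pi^*(x))^2-C\Delta(x,u)$ for $x\in D$. Suppose $\mathcal V_t$ holds and $\bar R_t\le t^{0.9}$. Since $K^n=t^{O(1/\log\log t)}$, Theorem 3.3 gives

$$\sum_{s<t}g(z_s)^2\ge\tfrac12\big(\alpha tK^{-2n}-t^{2/3}\big)-Ct^{0.9}\ge\tfrac\alpha4\,tK^{-2n}.$$

Now let $\|\tilde g\|_{(t)}\le1$, and let $g\in\mathcal P_n$ be its approximation from Lemma A.1. Then $\sum_{s<t}g(z_s)^2\le2\sigma^2+2$. By homogeneity, $\sup_{\mathcal Z}|\tilde g|\le CK^nt^{-1/2}+1/t$. Equation (5) gives the claim. ∎

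The next lemma is the usual analysis of optimism, as in Sukhija et al. (2024).

**Lemma B.9 (Preliminary regret bound).** *NeoRL satisfies $\bar R_t\le t^{0.6}$ with probability $1-O(t^{-3})$.*

*Proof.* By Lemma A.2, with probability $1-O(t^{-3})$ the event $\mathcal C_{\underline s}$ holds for all $s\ge\sqrt t$. Fix such an $s$, and let $(A',h',W')$ be the optimistic solution used at time $s$.

Calibration gives $A'+h'\le c+W'\circ f^*$ on $\mathcal Z$. Averaging under $\pi^*$ shows that $A'\le A^*(f^*)$. Moreover,

$$c(z_s)-A'\le h'(x_s)-W'(f^*(z_s))+C\beta_t\sigma_{\underline s}(z_s).$$

With $\psi=h'-h$, equation (2) now gives

$$\Delta(z_s)\le\big[\psi(x_s)-\psi(x_{s+1})\big]+\big[\psi(x_{s+1})-\mathcal S\psi(f^*(z_s))\big]+C\beta_t\sigma_{\underline s}(z_s).$$

Sum over $\sqrt t\le s<t$. The first bracket telescopes to at most $2H$ per episode. The second is a martingale difference bounded by $2H$. By Azuma's inequality, Cauchy–Schwarz and Lemma A.2(2), the total is at most $\sqrt t\operatorname{polylog}t$ with probability $1-O(t^{-3})$. The first $\sqrt t$ steps add $C\sqrt t$. ∎

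**Lemma B.10 (Second-order regret).** *Suppose $\mathcal C_{\underline t}$ holds and $\beta_{\underline t}\sup_{\mathcal Z}\sigma_{\underline t}\le\epsilon\le1$. Then $\Delta(z_t)\le\Psi(x_t,C\epsilon)$, whether the episode plans optimistically or with the mean.*

*Proof.* Let $W'$ belong to the planning problem, and let $(u_t,\eta)$ be its minimizer at $x_t$. An affine function bounded by $\epsilon$ on $\mathcal U$ is $C\epsilon$-Lipschitz. By (5), $\beta_{\underline t}\sigma_{\underline t}(x_t,\cdot)$ is a supremum of such functions. Hence $f_\eta(x_t,\cdot)-f^*(x_t,\cdot)$ has supremum and Lipschitz constant at most $C\epsilon$.

Lemma B.1(2) gives $\|\nabla W'-\nabla W\|_\infty\le C\epsilon$. By the chain rule and (7), the function

$$u\mapsto W'(f_\eta(x_t,u))-W(f^*(x_t,u))$$

is therefore $C\epsilon$-Lipschitz. Comparing $(u_t,\eta)$ with $(\pi^*(x_t),\eta)$ in the planning problem gives $\Delta(z_t)\le C\epsilon|u_t-\pi^*(x_t)|$. Consequently,

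$$\Delta(z_t)\le2C\epsilon|u_t-\pi^*(x_t)|-\Delta(z_t)\le\Psi(x_t,2C\epsilon).\qquad∎$$

*Proof of Theorem 3.1.* With probability $1-O(t^{-2})$, the events $\mathcal C_s$, $\mathcal V_s$ and $\{\bar R_s\le s^{0.6}\}$ hold for all $s\in[c_0t,t]$. In particular, they hold for $s=\underline t$. Lemmas B.8 and B.10 then give

$$\Delta(z_t)\le\Psi(x_t,\epsilon_t),\qquad\epsilon_t=t^{-1/2+C/\log\log t}. \tag{15}$$

The law of $x_t$ has density at most $\bar p$, and $\Delta$ is bounded. By Lemma B.3, $\mathbb E\,\Delta(z_t)\le C\epsilon_t^2+Ct^{-2}$ for large $t$. Since $t^{1/\log\log t}$ is eventually increasing, summing over $t<T$ and using (3) gives

$$R_T\le C+C\,T^{C/\log\log T}\log T\le T^{C_1/\log\log T}$$

for all large $T$. ∎

*Proof of Corollary 3.4.* Up to time $\tau$, the trajectory is that of NeoRL. Consider the event that $\bar R_s\le s^{0.6}$ for all $s\in[c_0\tau,\tau]$, and that $\mathcal C_s\cap\mathcal V_s$ holds for all $s\ge c_0\tau$. By Lemmas A.2(1), B.8 and B.9 and dominated convergence, its probability over the prior and the noise, given Assumption 2.5, tends to one.

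On this event, if $\tau$ exceeds a threshold depending on $f^*$, then $\bar R_s\le s^{0.9}$ for all $s\ge c_0\tau$. Indeed, suppose this holds up to some $t\ge\tau$. Then (15) holds at all times in $[\tau,t]$, and

$$\bar R_{t+1}\le\tau^{0.6}+2u_{\max}\sum_{s=\tau}^t\epsilon_s\le(t+1)^{0.9}.$$

Thus (15) holds for all $t\ge\tau$. As above, the sum of $\Psi(x_t,\epsilon_t)$ over $\tau\le t<T$ has conditional mean at most $T^{C/\log\log T}$. By Markov's inequality and Borel–Cantelli along $T=2^j$, this sum is eventually at most $(\log T)^2\,T^{C/\log\log T}$. Monotonicity extends the bound to all large $T$. ∎

### B.5 Proof of Theorem 3.2

**Step 1: reduction to uniform constants.** Fix a ball $D\subset\mathcal X$ with rational centre $x_\circ$ and rational radius $r_0$, an index $i$, and an integer $M$. Let $\mathcal F$ be the set of continuous control-affine models $f$ with the following properties:

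- $\sup_{\mathcal Z}|f|\le M$;
- the optimal policy on $D$ extends to a holomorphic map $\pi_f$ on the complex ball $|x-x_\circ|<2r_0$, bounded by $M$;
- for $x\in D$ and $u\in\mathcal U$,

$$\Delta_f(x,u)\ge|u-\pi_f(x)|^2/M,\qquad\big|\partial_iW_f\big(f(x,\pi_f(x))\big)\big|\ge1/M .$$

The set $\mathcal F$ is closed, by Lemma B.1 and Montel's theorem. By Lemma B.4(1), (8) and (11), these countably many sets cover almost every $f^*$. It suffices to treat one of them. From now on, constants may depend on $\mathcal F$ but not otherwise on $f^*$, and probabilities include the prior.

**Step 2: a poorly observed direction.** Let $T$ be large, and put

$$n=\Big\lfloor\frac{\log T}{8\log\log T}\Big\rfloor,\qquad\chi(x)=e^{-|x-x_\circ|^2/2\ell^2}\Big(1-\frac{|x-x_\circ|^2}{d}\Big)^n .$$

On $\mathcal X$ we have $0\le\chi\le e^{-n|x-x_\circ|^2/d}$. On $D_n=\{|x-x_\circ|\le n^{-1/2}\}$ we have $\chi\ge1/C$. Let $\mathcal G$ be the compact set of functions $g=\chi(x)(u_1-a(x))$, with $a$ a real polynomial of degree at most $n$, such that

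$$\|g\|_k\le T^{1/4},\qquad\int_{\mathcal X}\sup_u|g(x,u)|\,dx\le n^{-1/4}. \tag{16}$$

For $f\in\mathcal F$, let $a$ be the Taylor polynomial at $x_\circ$, of degree $\lfloor\kappa n\rfloor$, of the first coordinate of $\pi_f$. By Cauchy's estimate, its error on $D$ is at most $C2^{-\kappa n}$, and $|a|\le C^{1+\kappa n}$ for complex $x$ with $|x-x_\circ|\le\sqrt d$. Outside $D$ we have $\chi\le e^{-nr_0^2/d}$. So for a small fixed $\kappa\in(0,1)$ and some $\gamma>0$, the function $g_f=\chi\cdot(u_1-a)$ satisfies

$$|g_f(x,u)|\le Ce^{-\gamma n}+1_D(x)\,\chi(x)\,|u-\pi_f(x)|\qquad\text{on }\mathcal Z. \tag{17}$$

Since $\|\chi\|_1\le Cn^{-d/2}$, the second condition in (16) holds. The polynomial factor of $g_f$ has degree at most $3n$ in $x-x_\circ$ and coefficients at most $C^n$. By (4),

$$\|g_f\|_k\le C^n\sqrt{(3n)!}\le n^{2n}\le T^{1/4}.$$

Thus $g_f\in\mathcal G$.

Call $f\in\mathcal F$ *compatible* with the data if $\sum_{t<T}\Delta_f(z_t)\le e^{\gamma n}$. Let $g\in\mathcal G$ minimize $\sum_{t<T}g(z_t)^2$, chosen as a measurable function of the data. If a compatible model exists, then (16), (17) and $e^n=T^{o(1)}$ give

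$$\sum_{t<T}g(z_t)^2\le CTe^{-2\gamma n},\qquad\|g\|_{(T)}\le C\sqrt T\,e^{-\gamma n}. \tag{18}$$

By Azuma's inequality and $p\ge\alpha$, at least $Tn^{-d/2}/C$ of the states lie in $D_n$, except with probability $\exp(-Tn^{-d}/C)$. Condition on data for which this count and (18) both hold.

**Step 3: compatible models are close along $g$.** Suppose that $f$ and $f'=f+sge_i$ are both compatible. By averaging over the visits to $D_n$, there is a time $t$ with $x_t\in D_n$ and

$$\Delta_f(z_t)+\Delta_{f'}(z_t)\le\delta^2:=\frac{Cn^{d/2}e^{\gamma n}}{T},\qquad g(z_t)^2\le Cn^{d/2}e^{-2\gamma n}.$$

Both gaps are nonnegative on $\mathbb R^m$ and have bounded Hessians in $u$. Their $u$-gradients at $z_t$ are therefore at most $C\delta$. By (8), at $z_t$,

$$\partial_{u_1}\Delta_{f'}-\partial_{u_1}\Delta_f=s\,\chi(x_t)\,\partial_iW_f(f(z_t))+(\partial_{u_1}f')^\top\big[\nabla W_{f'}(f'(z_t))-\nabla W_f(f(z_t))\big].$$

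The first term on the right has modulus at least $|s|/C$, because $|u_t-\pi_f(x_t)|\le\sqrt M\delta\to0$. By Lemma B.1(2), (7) and (16), the second has modulus at most $C|s|(n^{-1/4}+|g(z_t)|)$, and the factor in parentheses tends to zero. Hence $|s|\le C\delta$ for large $T$.

**Step 4: anti-concentration.** By Step 3, the compatible models on any line $f^\perp+\mathbb R\,ge_i$ correspond to a set of parameters of diameter at most $C\delta$. By (6) and (18), the posterior probability that $f^*$ is compatible is at most

$$C\delta\,\|g\|_{(T)}\le Cn^{d/4}e^{-\gamma n/2}.$$

Therefore

$$\mathbb P\big(f^*\in\mathcal F,\ \bar R_T\le e^{\gamma n}\big)\le Cn^{d/4}e^{-\gamma n/2}+\exp(-Tn^{-d}/C).$$

Along $T=2^j$ we have $n\asymp j/\log j$, so these probabilities are summable. By Borel–Cantelli and the monotonicity of $\bar R_T$, almost surely on $\{f^*\in\mathcal F\}$,

$$\bar R_T\ge T^{\gamma/(9\log\log T)}\qquad\text{for all large }T.$$

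For almost every $f^*\in\mathcal F$, the conditional probability of this inequality at time $T$ thus tends to one. By (3), $R_T\ge\frac12T^{\gamma/(9\log\log T)}-H$ for large $T$. The theorem follows with $C_2=\gamma/10$. ∎
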